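# Online Pricing with Patient Buyers: Regret in Terms of Average Patience

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices $\hat\tau$ days ahead to $T$ adversarially chosen buyers. Each buyer takes the cheapest acceptable price in her own time window, and the seller observes only daily revenue. We show that with $n$ prices and average patience $\bar\tau$, the minimax regret is
$$\tilde\Theta\Big(\bar\tau^{1/3}T^{2/3}+\sqrt{\hat\tau T}+\min\{\sqrt{nT},\,T^{2/3}\}\Big).$$
Earlier bounds have the maximal patience $\hat\tau$ in the first term. Our algorithm does not need to know $\bar\tau$. Its regret is also always $O((\hat\tau\log\min\{n,T\})^{1/3}T^{2/3})$, which covers a continuum of prices.

## 1 Introduction

A seller who learns from posted prices has to experiment, so her price must sometimes go down. When buyers can wait, each markdown hurts twice. Buyers who would have paid the old price pay the new one, and the sales recorded at the old price understate its demand.

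Feldman, Koren, Livni, Mansour and Zohar [5] introduced a model of this effect. Prices are announced $\hat\tau$ days in advance, and each buyer may wait up to $\hat\tau$ days. For $n$ prices they proved a regret bound of $O((\hat\tau n\log n)^{1/3}T^{2/3})$, which gives the rate $T^{3/4}$ for a continuum of prices. Koren, Livni and Mansour [8] obtained $\tilde O(\hat\tau^{1/3}T^{2/3})$ for the continuum, in a variant where a buyer's decision is reported on the day she arrives.

Both bounds charge the seller as if every buyer were maximally patient. We show that the leading term can be made to depend on the *average* patience $\bar\tau$. We use the original feedback model, which reports neither a buyer's patience nor her arrival day. Our contributions are the following.

(i) We give an algorithm with regret $\tilde O(\bar\tau^{1/3}T^{2/3}+\sqrt{\hat\tau T}+\min\{\sqrt{nT},T^{2/3}\})$ on every sequence of buyers. It takes the same inputs as the algorithm of [5]. In the worst case it also improves the factor $(n\log n)^{1/3}$ of [5] to $(\log\min\{n,T\})^{1/3}$.

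(ii) We prove that all three terms are necessary up to logarithmic factors, for all values of the parameters and even when $\bar\tau$ is known.

The gain over [5, 8] can be polynomial in $T$. With continuous prices, $\hat\tau=T^{1/3}$ and bounded average patience, the bound falls from $\tilde O(T^{7/9})$ to $\tilde O(T^{2/3})$. With two prices and $\hat\tau=1$, the seller can face $\sqrt T$ patient buyers and still have regret $\tilde O(\sqrt T)$.

Section 2 defines the model and states the theorems. Section 3 contains the algorithm and its analysis, Section 4 the lower bound, and Section 5 the remaining gaps.

### 1.1 Related work

The closest results are those of [5, 8]. Kleinberg and Leighton [7] treated impatient buyers, and we use their idea of perturbing a flat revenue curve. Mashiah, Attias and Mansour [10] study patient buyers with i.i.d. types.

Patience acts like a switching cost. The lower bound $\Omega(\hat\tau^{1/3}T^{2/3})$ stated in [5] is derived from the theorem of Dekel et al. [4] on bandits with switching costs, quoted without its logarithmic denominator. Gan [6] has since shown that the two-armed rate is $\Theta((T/\log T)^{2/3})$, so that reduction gives the bound only up to a logarithmic factor. Our lower bound is proved directly. It uses the multiscale random walk of [4], and for two prices it has the same logarithmic denominator as [6]. Rouyer et al. [11] allow time-varying switching costs that are revealed to the learner. Here the costs are hidden, and they also distort the feedback.

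Bounds in terms of total rather than maximal delay are known for bandits [12, 14]. Aggregated anonymous feedback is studied in [3]. Our algorithm uses several standard tools: exponential weights with importance weighting [1], interleaved copies to absorb delay [13], and the doubling trick. Its worst-case routine is systematic sampling [9]; a random cyclic shift within blocks also appears in [6]. Inequality (3) below, together with forced mass on an extreme price, is used in [2].

## 2 Setup and Main Results

Fix integers $T\ge2$ and $1\le\hat\tau\le T$. The price set is $P=\{0,\frac1n,\dots,1\}$ with $n\ge2$, or $P=[0,1]$, which we denote by $n=\infty$.

Buyer $t$ has a value $v_t\in[0,1]$ and a patience $\tau_t\in\{0,\dots,\hat\tau\}$, fixed before play begins. If $\min\{p_t,\dots,p_{t+\tau_t}\}\le v_t$, she buys on the earliest day attaining this minimum. Otherwise she does not buy. The seller observes only the total revenue $R_t$ of each day. Prices are announced in advance, so $p_t$ may depend only on $R_1,\dots,R_{t-\hat\tau-1}$ and private randomness. The regret is
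$$\mathrm{Regret}_T=\max_{p\in P}\sum_{t=1}^Tp\,\mathbf 1[v_t\ge p]-\mathbb E\sum_{t=1}^TR_t .$$

The total patience is $D=\sum_t\tau_t$, and $\bar\tau=D/T$. Thus $(DT)^{1/3}=\bar\tau^{1/3}T^{2/3}$. We write $L=\log_2(2T)$. Other logarithms are natural, and all implied constants are absolute.

### 2.1 Main Results

Let
$$\Phi(D)=(DT)^{1/3}+\sqrt{\hat\tau T}+\min\{\sqrt{nT},T^{2/3}\},\qquad \Psi=(\hat\tau\log\min\{n,T\})^{1/3}T^{2/3}.$$

**Theorem 1.** *Algorithm 1, given only $T$, $n$ and $\hat\tau$, satisfies*
$$\mathrm{Regret}_T=O\big(\min\{\Psi,\;L^2\Phi(D)\}\big)$$
*on every sequence of buyers, where $D$ is the total patience of that sequence.*

**Theorem 2.** *For every integer $0\le D\le\hat\tau T$ and every seller, some sequence of buyers with total patience at most $D$ forces*
$$\mathrm{Regret}_T=\Omega\Big((DT)^{1/3}\Big(\frac{\log\nu}{L}\Big)^{2/3}+\sqrt{\hat\tau T}+\min\{\sqrt{nT},T^{2/3}\}\Big),$$
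*where $\nu=\min\{n,2T^2/D\}\ge2$. The first term is read as zero when $D=0$.*

## 3 Algorithm

A buyer never waits while prices are rising. The seller can therefore test all prices in increasing order and pay for a single markdown. This gives the bound $\Psi$.

Such a sweep does not give the bound $\Phi(D)$. The highest prices always come just before the markdown, so even a few patient buyers bias their estimates. We fix this with random *ladders*, on which the time to the next return to the bottom is independent of the current price. The remaining bias is offset by a bonus computed from the extra sales seen at markdowns. The accumulated bonus is observable, and it tells the seller when to mark down less often.

**Discretization.** Let $K=\min\{n,1+\lceil(T/L)^{1/3}\rceil\}$. We use the prices $x_i=\lfloor in/K\rfloor/n$ for $1\le i\le K$, or $x_i=i/K$ if $n=\infty$. They are positive and increasing. If $K=n$, nothing is lost. If $K<n$, rounding down costs the benchmark at most $2T/K$, which is $O(\min\{\Psi,L^2\Phi(0)\})$. Let $x_{i^*}$ be the best of these prices in hindsight.

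**Sales and losses.** The seller knows the number of sales $N_t=R_t/p_t$. Write $N_t=U_t+W_t$, where $U_t$ indicates that buyer $t$ buys on day $t$ and $W_t$ counts late purchases. We use two facts:

- $U_t$ is determined by $p_t,\dots,p_{t+\hat\tau}$.
- $W_t=0$ unless $p_t<p_{t-1}$, by the tie-breaking rule.

Put
$$\ell_t=1-p_t\min\{N_t,1\},\qquad \ell_t^*=1-x_{i^*}\mathbf 1[v_t\ge x_{i^*}].$$
Both lie in $[0,1]$, and $R_t\ge1-\ell_t$. It therefore suffices to bound $\mathbb E\sum_t(\ell_t-\ell_t^*)$, which we call the regret for the rest of this section. We append impatient buyers of value $0$ after day $T$. Extending the sum past $T$ then changes it by at most $\hat\tau$.

**Exponential weights.** Let $z_j\in\mathbb R^K$ satisfy $\eta z_j(i)\ge-1$, and let $w_j$ be the distribution proportional to $\exp(-\eta\sum_{k<j}z_k)$. The standard potential argument [1], using $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives for all $J$ and $i$
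$$\sum_{j\le J}\big(\langle w_j,z_j\rangle-z_j(i)\big)\le\frac{\log K}\eta+\eta\sum_{j\le J}\langle w_j,z_j^2\rangle. \tag{1}$$

Let $\Gamma_B=C_0\sqrt{BTL^3}$, where $C_0\ge1$ is a sufficiently large absolute constant.

---

**Algorithm 1:** Pricing with unknown average patience

1. Set $B=\max\{\hat\tau,K,\lceil L\rceil\}$.
2. While $\Gamma_B\le\min\{\Psi,T\}$, run LADDERS$(B)$ with fresh randomness until it ends, and then double $B$.
3. Run SWEEP on any remaining days.

---

### 3.1 The routine SWEEP

If $\hat\tau\log K>T$, then $\Psi=\Omega(T)$ and any prices will do. Otherwise the routine uses its own parameters
$$B=\lceil2\hat\tau^{2/3}(T/\log K)^{1/3}\rceil,\qquad\theta=1-\frac{\hat\tau}B\ge\frac12,\qquad\eta=\sqrt{\frac{\log K}{T(B+2K)}}.$$
It runs exponential weights on blocks of $B$ days. In a block with distribution $w$, it proceeds as follows.

1. Split $[0,\theta)$ into consecutive intervals of lengths $q(i)=\theta w(i)$, in the order $i=1,\dots,K$.
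2. Draw $u$ uniformly from $[0,1)$. On day $t$ of the block let $u_t=(u+t/B)\bmod1$. Post $x_i$ if $u_t$ is in interval $i$, and post $x_K$ if $u_t\ge\theta$.
3. Call day $t$ *used* if $t\le B-\hat\tau$ and $u_t<\theta$. Update with $z(i)=\sum_{t\text{ used}}\ell_t\mathbf 1[p_t=x_i]/q(i)$.

The update is available when the first price of the next block must be announced.

**Lemma 3.** *Started on any day, SWEEP has regret $O(\min\{\Psi,T\})$ through day $T$.*

*Proof.* Condition on the randomness drawn before a block. Prices do not fall during the $\hat\tau$ days after a used day. Hence $\ell_t\le\ell^*_t$ on used days with $p_t=x_{i^*}$, and $\mathbb Ez(i^*)\le\sum_t\ell_t^*$. At most $2\hat\tau$ days are unused, so $\sum_t\ell_t\le\langle w,z\rangle+2\hat\tau$.

The number of points $u_t$ in interval $i$ has mean $Bq(i)$ and is at most $Bq(i)+1$. Thus
$$\mathbb E\langle w,z^2\rangle\le\sum_iw(i)\frac{B(Bq(i)+1)}{q(i)}\le B^2+2BK.$$
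By (1), the regret is at most $2\sqrt{T(B+2K)\log K}+2\hat\tau T/B+B$, where the last term covers an incomplete block. This is $O(\Psi)$, since $K\le3(T/L)^{1/3}$ and $K\le\min\{n,T\}$. The bound $T$ is trivial. ∎

### 3.2 The routine LADDERS$(B)$

A call to this routine is a *phase*. In every phase, $\max\{\hat\tau,K,L\}\le B\le T$. Set
$$\rho=1-\frac1B\ge\frac12,\qquad\eta=\frac1{84\sqrt{BTL}},\qquad\gamma=42\eta B\in\Big[\frac1{2\sqrt T},\frac12\Big].$$
Divide the days into blocks $I_0,I_1,\dots$ of length $2B$.

**Randomness.** For each $j\ge0$, draw a collection $\xi_j$ consisting of the following variables. All draws are independent.

- An *entry day* $\sigma_j\in I_j$. For $j=0$ it is the first day of $I_0$. For $j\ge1$ it is among the first $s$ days of $I_j$ with probability
$$\Pi_s=2^{s-B-1}/B\quad(1\le s\le B),\qquad\Pi_s=(s-B)/B\quad(B<s\le2B).$$
Thus $\Pi_1\le1/T$, $\Pi_{s+1}\le2\Pi_s$, and each day has probability at most $1/B$.
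- Integers $a,b\ge0$, each equal to $k$ with probability $(1-\rho)\rho^k$. Ladder $j$ has $m_j=a+b+1$ rungs, numbered from $0$.
- *Marks* $V_{j,k}$ for $k\ge0$, with $V_{j,k}$ uniform on $(\rho^{k+1},\rho^k]$.
- Fair bits $\varepsilon_{j,t}$, one for each day from the start of $I_j$ onward.

The *pointer* of ladder $j$ is $a_{j,t}=(a+\sum_{s\le t}\varepsilon_{j,s})\bmod m_j$. Let $b_{j,t}=m_j-1-a_{j,t}$. Given $m_j$, the variable $a$ is uniform on the rungs, and a cyclic shift preserves this law. Therefore:

> **(S)** For each $t$, the pair $(a_{j,t},b_{j,t})$ has the law of $(a,b)$ and is independent of the entry day, the marks and the bits. In particular, $V_{j,a_{j,t}}$ is uniform on $(0,1]$.

**Prices.** With $z_k$ defined in (2) below, let
$$w_j\propto\exp\Big(-\eta\sum_{\substack{1\le k<j\\k\equiv j\ (\mathrm{mod}\ 8)}}z_k\Big),\qquad q_j(i)=(1-\gamma)w_j(i)+\gamma\mathbf 1[i=K],\qquad Q_j(i)=\sum_{i'\ge i}q_j(i').$$
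Rung $k$ of ladder $j$ carries the price $x_i$ for which $Q_j(i+1)<V_{j,k}\le Q_j(i)$. Prices are thus nondecreasing up the ladder. Ladder $j$ is *active* on the days $H_j=[\sigma_j,\sigma_{j+1})$. On each day, the price is the one under the pointer of the active ladder.

**Estimates.** A day $t\in H_k$ is *quiet* if $t>\sigma_k$ and $\varepsilon_{k,t}=0$. Given $t\in H_k$, this has probability
$$\kappa_{k,t}=\frac{\Pr(\sigma_k<t)}{2\Pr(\sigma_k\le t)}.$$
This number lies in $[\frac14,\frac12]$, except that it is $0$ on the first day of $I_k$. Let $\phi_t=1-1/\kappa_{k,t}$ on quiet days and $\phi_t=1$ on other days. For $j\ge1$, let $S_j=I_j\cup I_{j+1}\cup I_{j+2}$ and define
$$\hat\ell_j(i)=\sum_{t\in H_j}\frac{\ell_t\mathbf 1[p_t=x_i]}{q_j(i)},\qquad Y_j=\sum_{t\in S_j}\phi_tN_t,\qquad A_j(i)=\frac{\mathbf 1[\rho^{m_j}<Q_j(i)]}{Q_j(i)},$$
$$z_j=\hat\ell_j-2Y_jA_j,\qquad X_j=2Y_j\langle w_j,A_j\rangle. \tag{2}$$
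The variable $Y_j$ estimates the number of late purchases $W(S_j)=\sum_{t\in S_j}W_t$.

**Ending the phase.** Let $\bar J=\lceil T/B\rceil$. An *alarm* occurs at the first $J\le\bar J$ with $X_1+\dots+X_J>\Gamma_B$. If there is no alarm, set $J=\bar J$. The phase ends with block $I_{J+4}$, so a phase without an alarm runs past day $T$.

Since $B\ge\hat\tau$, all these quantities are known by the time they are needed.

### 3.3 Analysis

Condition on the randomness of earlier phases. We first analyze a phase as though it never ended.

Let $\mathcal F_j=\sigma(\xi_0,\dots,\xi_j)$, trivial for $j<0$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{j-2}]$. Sales in $S_j$ depend only on the prices in $I_{j-1},\dots,I_{j+3}$. By induction, $z_j$ and $X_j$ are $\mathcal F_{j+3}$-measurable and $q_j$ is $\mathcal F_{j-5}$-measurable. So under $\mathbb E_j$ the distributions $q_0,\dots,q_{j+3}$ are fixed, while $\xi_{j-1},\xi_j,\dots$ keep their original law.

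At most $7B$ buyers can purchase during $S_j$, so $|Y_j|\le21B$. Since $Q_j(i)\ge\gamma$, we have $\eta z_j(i)\ge-1$. Also $w_j\le2q_j$, and
$$\sum_i\frac{q_j(i)}{Q_j(i)}\le1+\sum_{i<K}\log\frac{Q_j(i)}{Q_j(i+1)}\le1+\log\frac1\gamma=O(L). \tag{3}$$
Hence $\langle w_j,A_j\rangle=O(L)$ and $|X_j|=O(BL)$.

**Lemma 4.** *For $j\ge1$, we have $0\le\mathbb E_j[\,Y_j-W(S_j)\mid m_j]\le3/T$.*

*Proof.* On a quiet day the price does not change, so $W_t=0$. Hence $\phi_tN_t=W_t+\phi_tU_t$ on every day.

Fix $t\in S_j$ and condition further on $t\in H_k$, where necessarily $k\ge j-1$. This is the event $\{\sigma_k\le t\}\cap\{\sigma_{k+1}>t\}$. The weight $\phi_t$ is a function of $(\sigma_k,\varepsilon_{k,t})$. The indicator $U_t$ is a function of $(a_{k,t},b_{k,t})$, the marks of ladder $k$, its bits after day $t$, and the later ladders. By (S), these variables together with $m_j$ are independent of $(\sigma_k,\varepsilon_{k,t})$. So $\phi_t$ and $U_t$ are conditionally independent.

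If $\kappa_{k,t}>0$, the conditional mean of $\phi_t$ is zero. Otherwise $t=\sigma_k$ is the first day of $I_k$, and $0\le\phi_tU_t\le1$. There are three such days in $S_j$, and each is an entry day with probability at most $1/T$. ∎

The next lemma shows that the bonus compensates for all the demand that waiting hides.

**Lemma 5.** *For $j\ge1$, we have $\mathbb E_jz_j(i^*)\le\mathbb E_j\sum_{t\in H_j}\ell_t^*$.*

*Proof.* Write $x=x_{i^*}$, $q=q_j(i^*)$ and $Q=Q_j(i^*)$. Condition on $\mathcal F_{j-2}$, on $\sigma_j$, on the bits of ladder $j$, and on $\xi_{j+1},\xi_{j+2}$. This fixes $H_j$. For $t\in H_j$, the price $p_t$ has law $q_j$ by (S).

If $v_t<x$, then $\ell_t\le1=\ell^*_t$. Suppose $v_t\ge x$. Let $E_t$ be the event that $p_t\ge x$ and some price in the window of buyer $t$ is below $x$. When $p_t=x$, we have $\ell_t\le\ell_t^*+\mathbf 1[E_t]$. We claim that
$$\frac{\Pr(E_t,\ p_t=x)}q\le\frac{2\Pr(E_t)}Q. \tag{4}$$

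The conditioning decides whether a later ladder posts a price below $x$ in the window. If one does, then $E_t=\{p_t\ge x\}$ and (4) reads $1\le2$.

Otherwise, let $s$ be the number of days in $(t,t+\tau_t]\cap H_j$ on which the bit of ladder $j$ is $1$. The price can fall below $x$ only if the pointer returns to rung $0$ and that rung carries a price below $x$. Thus
$$E_t=\{a_{j,t}\ge1,\ p_t\ge x\}\cap\{b_{j,t}<s,\ V_{j,0}>Q\}.$$
The second event, of probability $f$ say, is independent of $a_{j,t}$ and $V_{j,1},V_{j,2},\dots$. So the left side of (4) is at most $f$. The first event has probability $\min\{\rho,Q\}\ge Q/2$, so the right side is at least $f$. This proves (4).

On $E_t$, buyer $t$ makes a late purchase during $S_j$. Also $\rho^{m_j}<V_{j,a_{j,t}}\le Q$ on $E_t$, so $A_j(i^*)=1/Q$. Summing over $t$ and averaging gives
$$\mathbb E_j\hat\ell_j(i^*)\le\mathbb E_j\sum_{t\in H_j}\ell^*_t+2\,\mathbb E_j[A_j(i^*)W(S_j)].$$
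Given $\mathcal F_{j-2}$, the factor $A_j(i^*)$ is a nonnegative function of $m_j$. By Lemma 4, the last term is at most $2\,\mathbb E_j[A_j(i^*)Y_j]$. ∎

**Lemma 6.** *For $j\ge1$, we have $\mathbb E_j\langle w_j,z_j^2\rangle=O(B^2L^2)$.*

*Proof.* We treat the two parts of $z_j$ separately.

Each of $\rho^a,\rho^b$ stochastically dominates a uniform variable on $[0,1]$. For independent uniform $u,u'$ and any $Q\in[\gamma,1]$,
$$\Pr(\rho^{m_j}<Q)\le\Pr(uu'<2Q)\le2Q(1+\log(1/Q))=O(QL).$$
With (3), this gives $\mathbb E_j\langle w_j,A_j^2\rangle=O(L^2)$. The bonus therefore contributes $O(B^2L^2)$.

For $t\in I_j\cup I_{j+1}$, let $\pi_t$ be the price under the pointer of ladder $j$, whether or not that ladder is active. Let $M_i$ count these days with $\pi_t=x_i$. Suppose $\mu_i$ bounds, for every $t$, the expected number of such days from $t$ onward given $\pi_t=x_i$. Then $\mathbb E_jM_i^2\le8Bq_j(i)\mu_i$, and
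$$\mathbb E_j\langle w_j,\hat\ell_j^2\rangle\le2\sum_i\frac{\mathbb E_jM_i^2}{q_j(i)}\le16B\sum_i\mu_i .$$

We can take $\mu_K=4B$. For $i<K$, at most $2+B\log(Q_j(i)/Q_j(i+1))$ rungs carry $x_i$, because $\log(1/\rho)\ge1/B$. Condition on $(a_{j,t},b_{j,t})$ and the marks. In $4B$ pointer steps each rung is visited at most $1+4B/(b_{j,t}+1)$ times, and a visit lasts two days in expectation. By (S), $b_{j,t}$ is independent of $\pi_t$ and
$$\mathbb E\frac1{b_{j,t}+1}=\frac{\log B}{B-1}.$$
So we can take $\mu_i=O(L)\big(2+B\log(Q_j(i)/Q_j(i+1))\big)$. By (3) and $K\le B$, we get $\sum_i\mu_i=O(BL^2)$. ∎

**Lemma 7.** *A phase has regret $O(\Gamma_B)$, whatever the value of $D$. If $B^3\ge D^2/(TL)$, an alarm occurs with probability at most $\frac12$.*

*Proof.* Let $J'=J+4\le6T/B$. The event $\{J'\ge j\}$ is determined by $X_1,\dots,X_{j-5}$, so it belongs to $\mathcal F_{j-2}$. We may therefore apply bounds on $\mathbb E_j$ term by term in sums over $j\le J'$.

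By the definitions,
$$\sum_{t\in H_j}\ell_t=\langle q_j,\hat\ell_j\rangle\le\langle w_j,z_j\rangle+X_j+\gamma\hat\ell_j(K),$$
and $\mathbb E_j\hat\ell_j(K)\le4B$. The stopping rule gives $\sum_{j\le J'}X_j\le\Gamma_B+O(BL)$. Apply (1) to each of the eight residue classes, and then Lemmas 5 and 6:
$$\mathbb E\sum_{j=1}^{J'}\sum_{t\in H_j}(\ell_t-\ell_t^*)\le\frac{8\log K}\eta+O(\eta BTL^2+\gamma T+BL)+\Gamma_B=O(\Gamma_B).$$
The actual phase occupies $I_0,\dots,I_{J'}$, and it has the same losses as the unending run on $I_2,\dots,I_{J'-1}$. The two sums thus differ in $O(B)$ bounded terms. This proves the first claim.

For the second claim, let $d_t$ count the buyers $s<t$ with $s+\tau_s\ge t$. Then $\sum_td_t=D$ and $W_t\le d_t\mathbf 1[p_t<p_{t-1}]$. A markdown on day $t\in I_k$ requires $\sigma_k=t$, $a_{k-1,t}=0$ or $a_{k,t}=0$. For $t\in S_j$, it therefore has probability at most $3/B$ given $\mathcal F_{j-2}$. By Lemma 4 and (3),
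$$\mathbb E_jX_j\le O(L)\Big(\frac1B\sum_{t\in S_j}d_t+\frac1T\Big).$$
Each day lies in at most three sets $S_j$. So all partial sums of $\mathbb E_jX_j$ up to $\bar J$ are at most $O(L(D/B+1))$, which is $O(\sqrt{BTL^3})$ under the hypothesis on $B$.

Within each residue class modulo $5$, the variables $X_j-\mathbb E_jX_j$ are martingale differences. Their total variance is $O(\bar JB^2L^2)=O(BTL^2)$. By Kolmogorov's inequality, with probability at least $\frac12$ all five martingales stay within $O(\sqrt{BTL^2})$. None of these constants depends on $C_0$. For large enough $C_0$, no alarm occurs on this event. ∎

*Proof of Theorem 1.* The values $\Gamma_B$ grow by a factor $\sqrt2$ from one phase to the next, and they are at most $\Psi$ in every phase that is run. Lemmas 3 and 7 give total regret $O(\Psi)$.

If Algorithm 1 leaves its loop with the value $B$, then SWEEP costs $O(\min\{\Psi,T\})=O(\Gamma_B)$. So each value of $B$ that is reached costs $O(\Gamma_B)$, whichever routine is run. Let $B_*$ be the first value in the doubling sequence with $B_*^3\ge D^2/(TL)$. By Lemma 7, the value $2^kB_*$ is reached by day $T$ with probability at most $2^{-k}$. The regret is thus
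$$O(\Gamma_{B_*})\Big(\sum_{k<0}2^{k/2}+\sum_{k\ge0}2^{-k}2^{k/2}\Big)=O\Big(L^{4/3}(DT)^{1/3}+\sqrt{(\hat\tau+K+L)TL^3}\Big).$$
This is $O(L^2\Phi(D))$, because $K\le\min\{n,3T^{1/3}\}$. The discretization error and the additive $\hat\tau$ are within both bounds. ∎

## 4 Lower Bound

It suffices to force each of the three terms of Theorem 2 separately. In each case we draw the buyers at random, so we may assume that the seller is deterministic. We also credit her with purchases made after day $T$, which can only help her.

Two devices recur. First, if $f:[\frac12,1]\to[\frac14,\frac12]$ is $\frac14$-Lipschitz, then $f(x)/x$ is nonincreasing and at most $1$. So there is a value distribution on $\{0\}\cup[\frac12,1]$ with $x\Pr(v\ge x)=f(x)$ on $[\frac12,1]$. We call $f$ its *revenue curve*. All values below lie in $\{0\}\cup[\frac12,1]$, so replacing each price $p_t$ by $\tilde p_t=\max\{p_t,\frac12\}$ can only increase payments.

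Second, for each integer $2\le k\le\max\{2,n/2\}$, there is a set $G\subset P\cap[\frac12,1]$ of $k$ points whose pairwise distances are at least $r=1/(4k)$.

### 4.1 Impatient buyers

Two of the terms arise already when $D=0$, by standard arguments.

**The term $\sqrt{\hat\tau T}$.** Choose $x\in P\cap[\frac12,\frac23]$. Form $m=\lfloor T/\hat\tau\rfloor$ groups of $\hat\tau$ consecutive buyers, and give any remaining buyers value $0$. Each group independently has a common value, equal to $1$ with probability $x$ and to $x$ otherwise.

The prices a group faces are fixed before any feedback from it arrives, so the seller earns at most $\hat\tau mx$ in expectation. The better of the prices $x$ and $1$ earns $\hat\tau\max\{mx,\mathrm{Bin}(m,x)\}$. The expected difference is $\Omega(\hat\tau\sqrt m)=\Omega(\sqrt{\hat\tau T})$.

**The term $\min\{\sqrt{nT},T^{2/3}\}$.** Take $k=\max\{2,\lfloor\min\{n/2,T^{1/3}\}\rfloor\}$ and $\epsilon=c\sqrt{k/T}$, with $c$ a small constant. Draw $y$ uniformly from $G$. Use i.i.d. values with revenue curve $\frac14+\epsilon(1-2|x-y|/r)_+$, which is admissible since $k^3\le4T$. Let $\mathbb P_y$ be the resulting law, and let $\mathbb P_0$ correspond to the constant curve $\frac14$.

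Let $T_y$ count the days with $|\tilde p_t-y|<r/2$, so that $\sum_yT_y\le T$. Sale probabilities at positive prices lie in $[\frac14,\frac34]$. The divergence between the laws of the feedback is therefore $\mathrm{KL}(\mathbb P_0\|\mathbb P_y)=O(\epsilon^2\,\mathbb E_0T_y)$, whose average over $y$ is $O(c^2)$. By Pinsker's inequality, the average of $\mathbb E_yT_y$ is at most $T/k+T/4\le3T/4$. The regret is at least $\epsilon T/4$.

### 4.2 From patience to movement

Let $\Delta=(DT)^{1/3}(\log\nu/L)^{2/3}$, and in this section put $\bar\tau=D/T$ for the given bound $D$. If $D\le\sqrt T$, then $\Delta=O(\sqrt{T})$ and Section 4.1 suffices. Assume $D>\sqrt T$. We will force regret
$$\Omega(\Delta)-O(\bar\tau+1). \tag{5}$$
Since $\bar\tau+1\le2\sqrt{\hat\tau T}$, a convex combination of (5) and the bound $\Omega(\sqrt{\hat\tau T})$ gives $\Omega(\Delta)$.

Choose
$$k=\max\Big\{2,\Big\lfloor\min\Big\{\frac n2,\Big(\frac T{\bar\tau}\Big)^{1/3}\Big\}\Big\rfloor\Big\},\qquad h=\log\Big(1+\frac k8\Big),\qquad\delta=c\Big(\frac{\bar\tau}{ThL^2}\Big)^{1/3},$$
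with the constant $c$ small enough that $k\delta\le1/64$. Note that $h=\Theta(\log\nu)$. For $y\in G$, define
$$g_y(x)=\delta\log\frac{r+1}{r+|x-y|}.$$
On $[\frac12,1]$ this function is maximized at $y$, takes values in $[0,\frac1{16}]$, and is $\frac1{16}$-Lipschitz.

We hide $g_y$ with the random walk of [4]. Let $\mathrm{pa}(t)$ be $t$ with its lowest nonzero binary digit cleared. Set $\zeta_0=0$, and let the increments $\zeta_t-\zeta_{\mathrm{pa}(t)}$ be independent centered Gaussians of variance $1/(2048L)$. Each $\zeta_t$ is a sum of at most $L$ increments, so $\Pr(|\zeta_t|>\frac1{16})\le\frac18$. Each day lies in at most $L$ of the intervals $[\mathrm{pa}(t),t)$, at most one of each dyadic length.

Draw $y$ uniformly from $G$, and let $f_t(x)$ be $\frac38+\zeta_t+g_y(x)$ clipped to $[\frac14,\frac12]$. Put $\tau=\max\{1,\lfloor\bar\tau\rfloor\}$ and $\alpha=\frac14\min\{1,\bar\tau\}$, so that $\bar\tau/8\le\alpha\tau\le\bar\tau/4$. Given $y$ and the walk, the buyers are independent. Buyer $t$ has one of three types:

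| Probability | Patience | Value |
|---|---|---|
| $\alpha$ | $\tau$ | $1$ |
| $\alpha$ | $0$ | $\Pr(v\ge x)=(1-x)/x$ on $[\frac12,1]$ |
| $1-2\alpha$ | $\tau-1$ | revenue curve $f_t$ |

If $\bar\tau\ge1$, the total patience is at most $D$. Otherwise it is binomial with mean $D/4$, and it exceeds $D$ with probability at most $(e/4)^D\le e^{-\sqrt T/3}$. Discarding that event costs $O(1)$ in the lower bound.

Define
$$e_t=\min_{t\le s<t+\tau}\tilde p_s,\qquad Z=\sum_{t\le T}\Big(\tilde p_t-\min_{t\le s\le t+\tau}\tilde p_s\Big),\qquad M=\sum_{t<T}|e_{t+1}-e_t|.$$
The prices in the window of buyer $t$ are chosen before any feedback from her arrives. Comparing expected payments with those at the fixed price $y$ gives
$$\mathbb E\,\mathrm{Regret}_T\ge\alpha\,\mathbb EZ+\frac12\sum_t\mathbb E[f_t(y)-f_t(e_t)]. \tag{6}$$
Every term inside these expectations is nonnegative.

**Lemma 8.** $M\le2Z/\tau+3/2$.

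*Proof.* Fix $u\in(\frac12,1]$ and suppose $e_t\ge u>e_{t+1}$. Then $\tilde p_t,\dots,\tilde p_{t+\tau-1}\ge u>\tilde p_{t+\tau}$. So each of the $\tau$ days $s\in[t,t+\tau)$ satisfies $\tilde p_s\ge u>\min_{s\le s'\le s+\tau}\tilde p_{s'}$.

Different downcrossings of $u$ give disjoint intervals of days, and at most one of these intervals extends past $T$. Integrating over $u$, the total decrease of $e_t$ is at most $Z/\tau+\frac12$. The total increase exceeds the total decrease by at most $\frac12$. ∎

### 4.3 From movement to information

The logarithmic shape of $g_y$ makes the information in a move at most proportional to its length, at every scale.

**Lemma 9.** *For $x,x'\in[\frac12,1]$,*
$$\frac1k\sum_{y\in G}(g_y(x)-g_y(x'))^2=O(\delta^2|x-x'|),\qquad\frac1k\sum_{y\in G}g_y(x)^2=O(\delta^2).$$

*Proof.* Let $d=|x-x'|$ and $u=\min\{|x-y|,|x'-y|\}$. Then $|g_y(x)-g_y(x')|\le\delta\log(1+d/(r+u))$. For each integer $i\ge1$, at most four points $y\in G$ have $r+u\in[ir,(i+1)r)$. The first average is therefore at most
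$$\frac{4\delta^2}k\sum_{i\ge1}\log^2\Big(1+\frac d{ir}\Big)\le\frac{4\delta^2d}{kr}\int_0^\infty\log^2\Big(1+\frac1z\Big)dz=O(\delta^2d).$$
The second bound is the same calculation with $d=1$, since $g_y(x)\le\delta\log(1+1/(r+|x-y|))$. ∎

*Proof of Theorem 2.* It remains to prove (5). Let $M_0=c'/(\delta L)^2-1$, with $c'$ a small constant. By the choice of $\delta$, both $\delta hT$ and $\bar\tau/(\delta L)^2$ are $\Theta(\Delta)$. If $M_0<0$, then $\Delta=O(\bar\tau)$ and (5) is trivial. So assume $M_0\ge0$.

Let $o_t=\zeta_t+g_y(e_t)$. A buyer of the third type pays the lowest price in her window with probability $f_t(e_t)/e_t$, and otherwise pays nothing. This probability is a function of $o_t$ and $e_t$. The revenues can therefore be simulated from the observations $o_t$ and auxiliary randomness independent of $y$ and the walk. Given that randomness, $e_t$ is a function of $o_1,\dots,o_{t-1}$.

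Let $e'_t$ follow $e_t$ until the next move would take its total movement above $M_0$, and stay fixed afterwards. Then $e'_t$ is a function of the auxiliary randomness and the earlier observations $o'_s=\zeta_s+g_y(e'_s)$. Let $\mathbb P_y$ be the joint law of these variables, and let $\mathbb P_0$ be their law when $g_y$ is replaced by $0$.

Use the conventions $o'_0=0$ and $g_y(e'_0)=0$. Under $\mathbb P_y$ and given the past, $o'_t-o'_{\mathrm{pa}(t)}$ is Gaussian with mean $g_y(e'_t)-g_y(e'_{\mathrm{pa}(t)})$ and variance $1/(2048L)$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_y)=1024L\;\mathbb E_0\sum_t\big(g_y(e'_t)-g_y(e'_{\mathrm{pa}(t)})\big)^2 .$$
At most $L$ days have $\mathrm{pa}(t)=0$. Over the other days, $\sum_t|e'_t-e'_{\mathrm{pa}(t)}|\le LM_0$. By Lemma 9, the average divergence over $y$ is $O(\delta^2L^2(M_0+1))=O(c')$. For small $c'$, Pinsker's inequality makes the average total variation distance at most $\frac18$.

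For any $x$, at most $\lceil k/4\rceil\le k/2$ points of $G$ satisfy $|x-y|<kr/8$. Hence, with $y$ uniform, for every $t$,
$$\Pr\big(|e'_t-y|\ge kr/8\big)\ge\frac12-\frac18=\frac38 .$$

There are now two cases.

- Suppose $\Pr(M>M_0)\ge\frac18$. By (6) and Lemma 8, the expected regret is at least $\alpha\tau(M_0-\frac32)/16=\Omega(\Delta)-O(\bar\tau)$.
- Suppose $\Pr(M>M_0)<\frac18$. For each $t$, with probability at least $\frac38-\frac18-\frac18$ we have $e_t=e'_t$, $|e_t-y|\ge kr/8$ and $|\zeta_t|\le\frac1{16}$. On this event there is no clipping, so $f_t(y)-f_t(e_t)\ge\delta h$. By (6), the expected regret is at least $\delta hT/16=\Omega(\Delta)$.

In both cases (5) holds. ∎

## 5 Discussion

The three terms of the rate have separate causes. Markdowns cost $\bar\tau^{1/3}T^{2/3}$, announcing prices in advance costs $\sqrt{\hat\tau T}$, and searching the price set costs $\min\{\sqrt{nT},T^{2/3}\}$. Up to logarithmic factors these costs add, and not knowing $\bar\tau$ adds nothing. The jump from $\sqrt T$ to $T^{2/3}$ found in [5] becomes a gradual transition: with two prices and $D$ buyers who can wait one day, the rate is $\tilde\Theta(\sqrt T+(DT)^{1/3})$.

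We have not determined the exact logarithmic factors. Consider continuous prices, unrestricted total patience and $\hat\tau\le T^{0.99}$. Our theorems place the minimax regret between $\Omega(\hat\tau^{1/3}T^{2/3})$ and $O((\hat\tau\log T)^{1/3}T^{2/3})$. For a constant number of prices and $D=\hat\tau T$, our upper bound has the same order as that of [5], and our lower bound is smaller by a factor $\log^{2/3}T$. It would be interesting to know whether the weighted comparisons of Gan [6] can close that gap despite the advance announcement of prices.
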